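# Learning, Forgetting and Relearning in the Gradient Dynamics of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When its data covariances commute, a two-layer linear network with a vanishing initialization learns $r$ components in $r$ phase transitions and keeps each of them. We show that a commutativity defect which tends to zero can change this picture completely. For an open set of spectra and almost every direction of the defect, the continuous gradient dynamics goes through $r(r+1)/2$ transitions and learns the first component $r$ times. We compute all the transition times. They can be exponentially shorter in $r$ than in the commuting case, and they attain a lower bound that holds for every input covariance. For the discrete dynamics, under the known step-size conditions for sequential learning, a vanishing defect can make the network learn and forget its components in any prescribed order, any number of times.

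## 1 Introduction

The order in which a network learns acts as a regularizer, because early stopping returns whatever has been learned so far. Gidel et al. (2019) made this precise for two-layer linear networks. They assume that the input covariance is diagonal in the singular basis of the input-output covariance, up to a defect of norm $\epsilon$, and they initialize the layers at scale $e^{-\delta}$. Once time is rescaled by $\delta$, the continuous dynamics tends to a step function: the component with singular value $\sigma_i$ appears at time $1/\sigma_i$ and stays.

That theorem takes $\epsilon=e^{-\delta^2\ln\delta}$. Its discrete counterpart takes $\epsilon=0$, with step-size conditions that involve only the $\sigma_i$. The defects they measure on image datasets are small, but not nearly so small.

In this work, we ask which conclusions survive when $\epsilon$ merely tends to zero. Our contributions are as follows:

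- **Number of transitions.** We construct data on which the continuous dynamics has $r(r+1)/2$ transitions, for almost every direction of the defect and even for $\epsilon=e^{-\kappa\delta}$ with $\kappa>0$ (Theorem 1).
- **Transition times.** We prove a lower bound on the transition times for every input covariance (Theorem 2). The construction attains it, for all ranks at once and for every choice of distinct singular values (Corollary 1).
- **Discrete dynamics.** We show that no step-size condition in terms of the $\sigma_i$ extends the discrete result to vanishing defects. The rank can go down, and every finite sequence of plateaus occurs (Theorem 3).

### 1.1 Related Work

Saxe et al. (2014) described sequential learning for whitened inputs. Li et al. (2021) and Jacot et al. (2021) proposed a general picture of jumps between saddles of increasing rank. Full trajectories have since been analyzed for matrix factorization, matrix sensing and linear regression (Jiang et al., 2023; Jin et al., 2023; Martin et al., 2026). These results have one transition per unit of rank.

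For anisotropic inputs, Atanasov et al. (2022) and Watanabe et al. (2026) show that a single-output network first aligns with the input-output correlation and then turns. In diagonal networks with correlated features, coordinates can be deactivated (Pesme and Flammarion, 2023). Our networks are fully connected, and the correlations that cause forgetting vanish in the limit.

Our discrete construction uses the catapult effect of Lewkowycz et al. (2020). It starts from the chaotic dynamics of scalar factorization at the critical step size, studied by Liang and Montúfar (2025). We also borrow the singular value equations of Arora et al. (2019), the idea of tracking exponents along a chain of saddles (as in Bakhtin, 2011), and the classical inclination argument (Palis, 1969).

Besides Gidel et al. (2019), the closest work is Kunin et al. (2025, §4). For fixed non-commuting data, they conjecture a path with $r$ transitions and give a formula for their times. In the case $\kappa=0$ of Theorem 1, the rank increases at the times that their formula predicts. To our knowledge, the intermediate plateaus, the optimality of these times and Theorem 3 are new.

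## 2 A Nearly Commuting Linear Model

We minimize $f=\frac1{2n}\|Y-XW_1W_2\|^2$. Write $W=W_1W_2$, $\Sigma_x=\frac1nX^\top X$, $\Sigma_{xy}=\frac1nX^\top Y$ and $G=\Sigma_{xy}-\Sigma_xW$. The continuous and discrete dynamics are

$$\dot W_1=GW_2^\top,\qquad \dot W_2=W_1^\top G, \tag{1}$$

$$W_1^{(t+1)}=W_1^{(t)}+\eta\,G^{(t)}W_2^{(t)\top},\qquad W_2^{(t+1)}=W_2^{(t)}+\eta\,W_1^{(t)\top}G^{(t)}. \tag{2}$$

Our examples have $r$ outputs, $r$ hidden neurons and $d\ge r$ inputs. We work in the singular bases of $\Sigma_{xy}$, which is then diagonal with entries $\sigma_1>\dots>\sigma_r>0$. The input covariance is

$$\Sigma_x=D_x+B,\qquad D_x=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0,$$

and we call the symmetric matrix $B$ the *defect*. Any such pair with $\Sigma_x\succ0$ comes from a dataset: take $n=d$, $X=\sqrt n\,\Sigma_x^{1/2}$ and $Y=\sqrt n\,\Sigma_x^{-1/2}\Sigma_{xy}$. As in Gidel et al. (2019), both layers start diagonal with entries $e^{-\delta}$.

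For $I\subseteq\{1,\dots,r\}$, define

$$w_i=\frac{\sigma_i}{\lambda_i},\qquad \mu_i=\frac{\sigma_i^2}{\lambda_i},\qquad W_I=\sum_{i\in I}w_i\,e_ie_i^\top .$$

When $B=0$, the predictor $W_I$ has learned exactly the components in $I$, and its loss is $f(0)-\frac12\sum_{i\in I}\mu_i$. Thus $\sigma_i$ sets how fast a component grows, while $\mu_i$ sets how useful it is. The reduced-rank regression of rank $k$ keeps the $k$ largest $\mu_i$.

## 3 Gradient Dynamics under a Vanishing Defect

### 3.1 Continuous dynamics

Take $d=r\ge2$. The layers stay balanced and the loss decreases, so the weights remain bounded. Grönwall's inequality then keeps the trajectory within $C\|B\|e^{Ct}$ of the commuting one. On any bounded interval of rescaled time, the step function of Gidel et al. (2019) therefore survives $\|B\|=e^{-\kappa\delta}$ when $\kappa$ is large. We determine what replaces it when $\kappa$ is small, on the following data.

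**Exchanges of components.** Let $\gamma_{ij}$ be the largest eigenvalue of

$$M_{ij}=\begin{pmatrix}-\lambda_jw_i&\sigma_j\\ \sigma_j&-\sigma_i\end{pmatrix}.$$

This is the rate at which a neuron that has learned component $i$ turns towards an unlearned component $j$. Since $\det M_{ij}=\lambda_j(\mu_i-\mu_j)$, it is positive exactly when $\mu_j>\mu_i$.

**Assumption 1.** *We have $\mu_1<\dots<\mu_r$, and $\gamma_{i,i+1}>\gamma_{i,i+2}>\dots>\gamma_{i,r}$ for every $i$.*

This is an open condition, and it can be met for every $(\sigma_i)$. Indeed, if $\lambda_i=\alpha^i$ and $\alpha\to0$, then for $j>i$ the rate $\gamma_{ij}$ tends to $\frac12\big((\sigma_i^2+4\sigma_j^2)^{1/2}-\sigma_i\big)$, which decreases with $j$.

**A cascade of plateaus.** For $1\le k\le r$ and $1\le i\le r-k+1$, let

$$I_{k,i}=\{i\}\cup\{r-k+2,\dots,r\}.$$

We order these $r(r+1)/2$ sets lexicographically in $(k,i)$. For $r=3$ the sequence is

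$$\{1\},\ \{2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\}.$$

Define $\tau_1,\dots,\tau_{r-1}$ and the times $T_{k,i}$ by the triangular systems

$$\sum_{i<j}\gamma_{ij}\tau_i=1\quad(2\le j\le r),\qquad T_{k,i+1}-T_{k,i}=\kappa\tau_i, \tag{3}$$

$$\sum_{j=1}^m\sigma_j\,(T_{m-j+1,\,j}-T_{m-j,\,j+1})=1\quad(1\le m\le r),\qquad T_{0,j}:=0. \tag{4}$$

**Theorem 1.** *Under Assumption 1, let $B=\epsilon B_0$, where $B_0$ is any fixed symmetric matrix with $(B_0)_{1j}\ne0$ for $j\ge2$. There is $\kappa_0>0$ such that the following holds whenever*

$$\delta\to\infty,\qquad\epsilon\to0,\qquad\ln(1/\epsilon)/\delta\to\kappa\in[0,\kappa_0).$$

*There are lexicographically increasing times $t_{k,i}$ with*

$$t_{k,i}/\delta\to T_{k,i},\qquad (t_{k,i+1}-t_{k,i})/\ln(1/\epsilon)\to\tau_i>0,$$

*such that the solution of (1) satisfies $W(t)\to W_{I_{k,i}}$ whenever $t$ lies between $t_{k,i}$ and the next of these times, at a diverging distance from both. In the same sense, $W(t)\to0$ before $t_{1,1}$ and $W(t)\to W_{\{1,\dots,r\}}$ after $t_{r,1}$.*

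The proof is in §A.1. Each new neuron first learns component 1, which grows fastest. It then exchanges it for component 2, then for component 3, and so on up to the most useful free component. This frees component 1 for the next neuron.

For $\kappa>0$, the limit of $W(\delta t)$ is a step function with $r(r+1)/2$ jumps. Component 1 is learned $r$ times and forgotten $r-1$ times. Only the $r$ plateaus $I_{k,r-k+1}$ solve a reduced-rank regression.

No path whose transitions each add one component, or exchange one for another, can be longer. Since the loss decreases, each such transition increases $\sum_{i\in I}i$, which is at most $r(r+1)/2$.

**A lower bound on the transition times.** The cascade also changes the speed of learning, because every neuron finishes its growth at the largest rate $\sigma_1$. The next result limits such gains, with no assumption on $\Sigma_x$.

**Theorem 2.** *Consider (1) in any dimensions, with any $\Sigma_x\succeq0$ and any initialization such that $W_1^\top W_1=W_2W_2^\top$ and $\|W(0)\|_{\rm op}\le e^{-2\delta}$. Fix $\bar s>0$. Let $\Theta_m$ be the total time during which the $m$-th largest singular value of $W(t)$ is below $\bar s$. Then, for $1\le m\le r$,*

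$$\sum_{j=1}^m\sigma_j\,\Theta_{m+1-j}\ \ge\ m\big(\delta+\tfrac12\ln\bar s\big). \tag{5}$$

*Proof.* We may assume $\Theta_m<\infty$. Let $(s_n,u_n,v_n)$ be the singular triples of $W$, in decreasing order. For balanced layers, $\dot s_n=2s_n\,u_n^\top Gv_n$ at almost every time (Arora et al., 2019). In particular $s_m$ never vanishes. Moreover,

$$u_n^\top Gv_n=u_n^\top\Sigma_{xy}v_n-s_n\,u_n^\top\Sigma_xu_n\le u_n^\top\Sigma_{xy}v_n .$$

Let $L=\frac12\sum_{n\le m}\ln\min(s_n,\bar s)$, and let $N(t)$ count the indices $n\le m$ with $s_n<\bar s$. Ky Fan's inequality gives

$$\dot L\le\sigma_1+\dots+\sigma_{N(t)}=\sum_{j=1}^m\sigma_j\,\mathbf 1\{s_{m+1-j}<\bar s\}.$$

Since $L(0)\le-m\delta$ and $L$ eventually reaches $\frac m2\ln\bar s$, integration gives (5). ∎

**Corollary 1.** *For every $\sigma_1>\dots>\sigma_r>0$, there are input covariances with a vanishing defect for which all $r$ inequalities (5) are equalities up to $o(\delta)$, for every small enough $\bar s$.*

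*Proof.* Apply Theorem 1 with $\kappa=0$, and take $\bar s<w_1$. Then $\Theta_m/\delta\to T_m:=T_{m,1}$. Adding the first $m$ equations (4) gives $\sum_{j\le m}\sigma_jT_{m+1-j}=m$. ∎

In particular $T_r\le r/\sigma_1$, however small $\sigma_r$ is. The commuting dynamics needs time $1/\sigma_r$.

### 3.2 Discrete dynamics

**Why the discrete case is different.** For $B=0$, Gidel et al. (2019, Corollary 3) prove sequential learning when $\eta<1/(2\sigma_1)$ and $\eta$ is below certain relative gaps of the $\sigma_i$. Inputs that are uncorrelated with the output play no role there, since their weights remain exactly zero. A defect wakes these weights up. The loss need not decrease along (2), so nothing orders the plateaus any longer.

Take $d=2r$, so that the last $r$ inputs are uncorrelated with the output. For $B=0$, component $i$ grows by a factor close to $1+\eta\sigma_i$ per step while it is small. It appears at rescaled time $T_i^\eta=1/\ln(1+\eta\sigma_i)$.

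**Theorem 3.** *There is an absolute constant $h_0>0$ with the following property. Fix any $\sigma_1,\dots,\sigma_r$ and $\lambda_1,\dots,\lambda_r$. For all but countably many $\eta\in(0,h_0/\sigma_1)$, there exist variances $\lambda_{r+1},\dots,\lambda_{2r}>0$ and a sequence $\delta\to\infty$ along which the following holds.*

*Let $t\mapsto I(t)\subseteq\{1,\dots,r\}$ be any step function with finitely many jumps such that $i\notin I(t)$ for $t<T_i^\eta$. Then there are defects with $\|B_\delta\|=O(e^{-c\sqrt\delta})$, for some $c>0$, such that the iterates (2) satisfy*

$$W^{(\lfloor\delta t\rfloor)}\to W_{I(t)}\qquad\text{for all but finitely many }t>0.$$

*If every $i$ belongs to $I(t)$ just after $T^\eta_i$, one can take $\|B_\delta\|=O(e^{-c\delta})$.*

Since $\eta$ can be arbitrarily small, the theorem applies under the conditions of Gidel et al. (2019), and under any other upper bound on $\eta$ that depends only on $\Sigma_{xy}$.

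*Proof sketch.* We couple input $i$ with input $r+i$ only, and take $\eta\lambda_{r+i}w_i$ close to 4. The learned state is then unstable. Part of its unstable curve flips the sign of the output weight, after which the neuron decays to a zero predictor. The unstable curve of that zero predictor leads back to a learned state.

Each stay near one of these states stretches a tiny interval of defects over the whole local unstable curve. A single entry of $B$ can therefore fix the length of every stay in turn. The full proof is in §A.2.

## 4 Examples

**Geometric spectra.** Let $\sigma_i=2^{1-i}$ and $\lambda_i=16^{1-i}$. Then $\mu_i=4^{i-1}$ and $\gamma_{ij}=\sigma_ig_{j-i}$, where $g_n>0$ solves $(g+16^{-n})(g+1)=4^{-n}$. Substitution shows that $4^{-n}/2<g_n<4^{-n}$, so Assumption 1 holds. For $\kappa=0$, equation (4) gives $T_m=(m+1)/2$.

| | $\epsilon=e^{-\delta^2\ln\delta}$ | $\epsilon=1/\delta$ |
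|---|---|---|
| Number of transitions | $r$ | $r(r+1)/2$ |
| Times component 1 is learned | $1$ | $r$ |
| Rescaled time of the last transition | $2^{r-1}$ | $(r+1)/2$ |

In the last column, the additional plateaus last a time of order $\ln\delta$.

**Arbitrary orders.** In Theorem 3, set $I(t)=\emptyset$ until time $T_r^\eta$. After that the path is unconstrained. Gradient descent can visit all $2^r$ predictors $W_I$, or reach the least-squares solution and then lose its components one at a time.

## 5 Discussion

These results mark the limits of the theory of Gidel et al. (2019). Without further assumptions on the spectra, their continuous result requires an exponentially small defect. Beyond that range, the number of transitions can be quadratic, and their times can drop all the way to the bound (5). Their discrete result cannot tolerate general vanishing defects unless the step size also depends on $\Sigma_x$.

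The two constructions differ in nature. Theorem 1 needs no tuning. Theorem 3 uses finely tuned defects and a step size beyond the linear stability threshold of the learned state, so it describes a worst case.

We have not proved a version of Theorem 1 for a fixed stable step size. We also do not know whether tuned defects, which may exchange several components at once, can give the continuous dynamics more than $r(r+1)/2$ transitions.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Write $S=\Sigma_{xy}$ and $\ell=\ln(1/\epsilon)$. The constants $c,C>0$ depend on $(\sigma,\lambda,B_0)$ but not on $\kappa$. By Assumption 1, $w_i=\mu_i/\sigma_i$ increases with $i$, and $\lambda_i=\sigma_i^2/\mu_i$ decreases.

**The predicted durations are positive.** We have $\tau_1=1/\gamma_{12}>0$. Subtracting consecutive equations in (3) gives

$$\gamma_{j,j+1}\tau_j=\sum_{i<j}(\gamma_{ij}-\gamma_{i,j+1})\tau_i>0\qquad(j\ge2).$$

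For $\kappa=0$, put $\Delta_m=T_{m,1}-T_{m-1,1}$. In the same way, (4) gives $\Delta_1=1/\sigma_1$ and $\sigma_1\Delta_m=\sum_{j<m}(\sigma_j-\sigma_{j+1})\Delta_{m-j}>0$ for $m\ge2$. By continuity, for small $\kappa$,

$$T_{k,1}-T_{k-1,\,r-k+2}\ge c\qquad(1\le k\le r). \tag{6}$$

**Coordinates.** The matrix $W_1^\top W_1-W_2W_2^\top$ is conserved and initially zero. Hence

$$\dot W=(WW^\top)^{1/2}G+G(W^\top W)^{1/2}.$$

Call the singular triple $(s_m,u_m,v_m)$ of $W$ *unit $m$*, and let $g_{mn}=u_m^\top Gv_n$. While $s_1>\dots>s_r>0$, differentiating the singular value decomposition gives

$$\begin{aligned}\dot s_m&=2g_{mm}s_m,\\ \dot u_m&=Gv_m-g_{mm}u_m+\sum_{n\ne m}c_{mn}u_n,\\ \dot v_m&=G^\top u_m-g_{mm}v_m+\sum_{n\ne m}c_{mn}v_n,\end{aligned}\qquad c_{mn}=\frac{s_n(g_{mn}+g_{nm})}{s_m-s_n}. \tag{7}$$

Set $q_1=s_1$ and $q_m=s_m/s_{m-1}$. In the variables $z=(q,u,v)$, the system (7) extends to a smooth vector field on $\mathbb R\times(-1,1)^{r-1}\times O(r)^2$, which depends smoothly on $\epsilon$.

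For $\epsilon=0$, define an equilibrium $E_{k,i}$ with predictor $W_{I_{k,i}}$ as follows. Each unit $m$ sits on a coordinate $\pi(m)$, meaning that $u_m=v_m=\pm e_{\pi(m)}$.

- Units $m\le k$ are *active*, with $s_m=w_{\pi(m)}$. Here $\pi(m)=r+1-m$ for $m<k$, and $\pi(k)=i$.
- Units $m>k$ are *dormant*, with $q_m=0$. They sit on the remaining coordinates in increasing order.

We do not distinguish between the finitely many choices of signs. Let $E_{0,r+1}$ be the equilibrium in which all units are dormant.

**Lemma 1.** *Each $E_{k,i}$ is hyperbolic. The functions $q_{k+1}$ (if $k<r$) and $u_k(j)$, for $i<j\le r-k+1$, are coordinates on its local unstable manifold.*

*Proof.* The linearization splits into a block for $q$ and one block for each pair of units.

In the first block, an active unit $m$ gives the eigenvalue $-2\sigma_{\pi(m)}$. The variable $q_{k+1}$ gives $2\sigma_{\pi(k+1)}>0$. For $m>k+1$, the variable $q_m$ gives $2(\sigma_{\pi(m)}-\sigma_{\pi(m-1)})<0$.

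Next take units $m<n$ on coordinates $a$ and $b$. Perturb them to

$$u_m=e_a+\alpha e_b,\quad u_n=e_b-\alpha e_a,\quad v_m=e_a+\beta e_b,\quad v_n=e_b-\beta e_a .$$

To first order, $\dot\alpha=g_{nm}+c_{mn}$ and $\dot\beta=g_{mn}+c_{mn}$, where

$$g_{nm}=\sigma_b\beta-\sigma_a\alpha-s_m(\lambda_b-\lambda_a)\alpha,\qquad g_{mn}=\sigma_b\alpha-\sigma_a\beta-s_n(\lambda_b-\lambda_a)\alpha .$$

If $n$ is dormant, $c_{mn}$ is of second order. There are three cases.

- If both units are dormant, the eigenvalues are $-\sigma_a\pm\sigma_b$. They are negative because $a<b$.
- If both are active, $w_a\alpha-w_b\beta$ and $w_a\beta-w_b\alpha$ decay at rates $(w_a+w_b)\lambda_b$ and $(w_a+w_b)\lambda_a$.
- If only $m$ is active, the block is $M_{ab}$. It is stable when $b<a$. When $b>a$, which forces $m=k$, it has one negative and one positive eigenvalue. The unstable eigenvector has positive entries. ∎

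**Lemma 2.** *Let $\epsilon=0$ and $k<r$.*

*(a) If $i=r-k+1$, the unstable branch $q_{k+1}>0$ of $E_{k,i}$ converges to $E_{k+1,1}$.*

*(b) If $i<r-k+1$, consider the curve in the unstable manifold on which $u_k(i+1)$ is the only nonzero coordinate. Both of its branches converge to $E_{k,i+1}$.*

*Proof.* In (a), unit $k+1$ sits on coordinate 1. Only $s_{k+1}$ moves, following a logistic equation from $0$ to $w_1$.

In (b), the dormant unit on coordinate $i+1$ is unit $k+i$. Let $s_k$ vary, let units $k$ and $k+i$ rotate in the plane of $e_i$ and $e_{i+1}$, and keep the other units at rest, with $q_m=0$ for $m>k$. This defines an invariant manifold, whose unstable curve is the one in the statement. On it, $a=\sqrt{s_k}\,u_k$ and $b=\sqrt{s_k}\,v_k$ follow the gradient flow of a single neuron:

$$\dot a=Sb-|b|^2D_xa,\qquad\dot b=Sa-(a^\top D_xa)\,b .$$

Up to signs, each branch lies in the nonnegative orthant, which is invariant.

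Put $Q=u_k^\top D_xu_k\ge\lambda_{i+1}$. Then $g_{kk}\le\sqrt{\mu_{i+1}Q}-s_kQ$, which is negative for $s_k>w_{i+1}$. So $s_k\le w_{i+1}$, and unit $k$ stays below the other active units.

The bounded orbit therefore converges to a critical point with a smaller loss than it started with. At a nonzero critical point, $b$ is an eigenvector of $SD_x^{-1}S=\operatorname{diag}(\mu_j)$. The only possible limit is $u_k=v_k=e_{i+1}$ with $s_k=w_{i+1}$. The two frames keep their common orientation, so $u_{k+i}=v_{k+i}=\pm e_i$ in the limit. This is $E_{k,i+1}$. ∎

**Following the chain.** Fix a small ball around each equilibrium. We prove by induction that the trajectory visits these balls in order. Each visit has a diverging length. Between visits, the trajectory follows an orbit of Lemma 2, up to $o(1)$, for a bounded time. We let $t_{k,i}$ be the start of the visit to $E_{k,i}$.

The induction starts at $E_{0,r+1}$, because $e^{2\delta}W(t)\to e^{2St}$ for every fixed $t$.

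Hyperbolicity and compactness give two facts about a visit of diverging length to an equilibrium $E$.

1. We have $z(t)\to E$ when $t$ is at a diverging distance from both ends of the visit. Indeed, $E$ is the only orbit for $\epsilon=0$ that stays in the ball for all time.
2. Every limit of exit points lies on the local unstable manifold of $E$, and differs from $E$.

It thus suffices to show that each such limit lies on the orbit of Lemma 2, and to compute the times. The equilibrium $E_{r,1}$ is a sink, so the last visit never ends.

**Dormant units.** At the equilibria, $g_{mm}=\sigma_{\pi(m)}$ for a dormant unit. Fact 1 therefore gives, while unit $m$ is dormant,

$$\tfrac12\ln s_m(t)=-\delta+\int_0^t\sigma_{\pi(m)}\,dt'+o(t)+O(1), \tag{8}$$

where $\pi$ refers to the latest visit. Since $s_m$ is bounded, all these times are $O(\delta)$.

The only unstable coordinate at $E_{k-1,r-k+2}$ is $q_k$, which is positive. So the exit follows Lemma 2(a), and it occurs when $s_k$ is of order one. Until then, unit $k$ sits on coordinate $j$ between the times $t_{k-j,j+1}$ and $t_{k-j+1,j}$, with $t_{0,j}=0$. Hence (8) yields equation (4) with $m=k$, and $t_{k,1}/\delta\to T_{k,1}$. By (6), this visit lasts at least $c\delta$.

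**An equation for the moving unit.** It remains to follow unit $k<r$ across the coordinates $1,\dots,n$, where $n=r-k+1$. Let $t_*$ be the start of the visit just considered. We work on the time window from the middle of that visit to $t_{k,1}+(1+\sum_i\tau_i)\ell$, stopped on arrival at $E_{k,n}$. Two bounds hold there if $\kappa_0$ is small enough.

First, $q_{k+1}=O(\epsilon^2)$. While both units are dormant, $\pi(k+1)>\pi(k)$, so (8) gives $q_{k+1}\le e^{-c\delta}$ on the window up to time $t_{k,1}$. Afterwards, $q_{k+1}$ grows by at most a factor $e^{C\ell}$.

Second, the vector $y=(u_m(j),v_m(j))_{m<k,\,j\le n}$ is $O(\epsilon)$. For $\epsilon=0$, the set $\{y=0\}$ is an invariant submanifold, on which $W$ is block diagonal and $y$ is a submersion. It contains all the equilibria and connecting orbits of the window. Near them we can therefore write

$$\dot y=A(z)y+O(\epsilon)$$

with $A$ continuous. At each equilibrium, the eigenvalues of $A$ come from pairs of units $m<k\le m'$. These are negative by the proof of Lemma 1. So $A$ contracts a suitable norm at a fixed rate in each ball, and the time between visits is bounded. This gives $|y(t)|\le C(\epsilon+e^{-c(t-t_*)})=O(\epsilon)$.

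Now let $\theta_j=(u_k(j),v_k(j))^\top$ for $2\le j\le n$. In (7), substitute

$$Gv_k=Sv_k-s_k\Sigma_xu_k,\qquad G^\top u_k=Su_k-\sum_ms_m(u_m^\top\Sigma_xu_k)\,v_m .$$

Units $m>k$ contribute $O(q_{k+1})$ to $\dot\theta_j$. For $m<k$, each of $c_{km}$, $u_m^\top\Sigma_xu_k$, $u_m(j)$ and $v_m(j)$ is $O(|y|+\epsilon)$, and they appear in products of two. Hence

$$\dot\theta_j=N_j(t)\,\theta_j-\epsilon s_k\binom{(B_0u_k)_j}{0}+O(\epsilon^2),\qquad N_j=\begin{pmatrix}-s_k\lambda_j-g_{kk}&\sigma_j\\ \sigma_j&-u_k^\top Sv_k\end{pmatrix}. \tag{9}$$

The off-diagonal entries of $N_j$ are positive, so its propagator $\Phi_j(t,t')$ has positive entries for $t>t'$.

**The defect seeds every exchange.** Choose the sign of unit $k$ so that $u_k$ is close to $e_1$ until the end of the visit to $E_{k,1}$. Replace $\theta_j$ by $-\operatorname{sign}((B_0)_{1j})\,\theta_j$. During this period, the forcing term in (9) is nonnegative, and its first entry lies between $c\epsilon s_k$ and $C\epsilon s_k$.

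At $E_{k-1,n+1}$, the eigenvalues of $N_j$ are $-\sigma_1\pm\sigma_j<0$. Apply Duhamel's formula from the start of the window to $t_{k,1}$. The initial value contributes $O(e^{-c\delta})=O(\epsilon^2)$, and the remainder contributes $O(\epsilon^2)$. Since $s_k\ge c$ on $[t_{k,1}-1,t_{k,1}]$, we obtain

$$c\epsilon\le\theta_j(t_{k,1})\le C\epsilon\quad\text{entrywise}. \tag{10}$$

**Growth of the seeds.** Consider times from $t_{k,1}$ to the end of the visit to $E_{k,j-1}$. Let $\xi(t)=\Phi_j(t,t_{k,1})(1,1)^\top$. The ratio $\varrho$ of its entries satisfies $\dot\varrho=\sigma_j(1-\varrho^2)+O(\varrho)$, so the two entries remain comparable. By positivity,

$$\|\Phi_j(t,t')\|\le C\,|\xi(t)|/|\xi(t')|.$$

At $E_{k,i}$ we have $N_j=M_{ij}$. If $\psi$ is its positive eigenvector, then during that visit

$$\frac{d}{dt}\ln\psi^\top\xi=\gamma_{ij}+O(|z-E_{k,i}|+\epsilon).$$

In particular $|\xi(t)|\ge c\,e^{c(t-t_{k,1})}$.

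Apply Duhamel's formula again, now from $t_{k,1}$.

- By (10), the initial value contributes entries between $c\epsilon|\xi(t)|$ and $C\epsilon|\xi(t)|$.
- The forcing during the visit to $E_{k,1}$ contributes a nonnegative vector of size $O(\epsilon|\xi(t)|)$.
- The later forcing contributes $o(\epsilon|\xi(t)|)$, because that visit has a diverging length.
- The remainder contributes $O(\epsilon^2|\xi(t)|)$.

Thus both entries of $\theta_j$ are comparable to $\epsilon|\xi|$.

Suppose that $i<n$ and that the visits to $E_{k,i'}$ for $i'<i$ have lasted $(\tau_{i'}+o(1))\ell$. After a time $\tau\ell$ in the visit to $E_{k,i}$, Fact 1 gives, for $i<j\le n$,

$$\frac{\ln|\theta_j|}{\ell}=-1+\sum_{i'<i}\gamma_{i'j}\tau_{i'}+\gamma_{ij}\tau+o(1).$$

Since $\theta_{i+1}$ is bounded, (3) forces the visit to end by $\tau=\tau_i+o(1)$, which is inside the window. Until then $q_{k+1}\to0$, and Assumption 1 gives $\theta_j\to0$ for $j>i+1$.

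By Fact 2 and Lemma 1, the exit follows Lemma 2(b). At the exit, $\theta_{i+1}$ is therefore of order one, so $\tau=\tau_i+o(1)$. This completes the induction. ∎

### A.2 Proof of Theorem 3

Let the only nonzero entries of $B$ be $B_{i,r+i}=B_{r+i,i}$. Then (2) splits exactly into $r$ independent blocks, so we fix $i$. Divide $(W_1)_{ii}$, $(W_1)_{r+i,i}$ and $(W_2)_{ii}$ by $\sqrt{w_i}$, and call the results $a$, $x$ and $b$. Put

$$h=\eta\sigma_i,\qquad K=\eta w_i\lambda_{r+i},\qquad\beta=\eta w_iB_{i,r+i},\qquad g=h(1-ab).$$

One step of (2) is the polynomial map $F$ of $\mathbb R^4$ given by

$$a'=a+gb-\beta xb^2,\quad x'=(1-Kb^2)x-\beta ab^2,\quad b'=b+ga-Kx^2b-2\beta axb,\quad\beta'=\beta .$$

For $\beta=0$, the variables $P=a+b$ and $N=a-b$ satisfy

$$P'=(1+g)P-Kx^2b,\qquad N'=(1-g)N+Kx^2b. \tag{11}$$

We take $K$ near 4 and $h$ small. Two surfaces of fixed points matter.

- The *on-states* minimize the loss of the block. For $\beta=0$ they are $(a,x,b)=p(c):=(1/c,0,c)$, with $c$ near 1. Their normal multipliers are $1-Kc^2$ and $1-h(c^2+c^{-2})$.
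- The *off-states* have $a=b=0$. For $\beta=0$ we write $z(c):=(0,c,0)$, with $c$ near 0. Their normal multipliers are close to $1\pm h$.

Component $i$ is learned at $p(c)$ and absent at $z(c)$.

We use the stable manifold theorem for analytic maps. Each of these fixed points has a stable and an unstable curve, which are analytic and depend analytically on the point and the parameters. Suppose that a fixed point $p$ has a simple, strictly dominant multiplier $\nu$ with $|\nu|>1$ and eigenvector $v$. Then its unstable curve has Poincaré's parametrization

$$\Gamma(\phi)=\lim_{n\to\infty}F^n(p+\nu^{-n}\phi v),\qquad F(\Gamma(\phi))=\Gamma(\nu\phi). \tag{12}$$

The convergence is locally uniform for complex $\phi$ and complex parameters.

Straightening the stable and unstable curves gives local analytic coordinates $(u,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$ in which

$$u'=\alpha(u,s,y)\,u,\quad|\alpha|\ge1/\vartheta,\qquad|s'|\le\vartheta|s|,\qquad y'=y+O(us), \tag{13}$$

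for some $\vartheta<1$. We say that an analytic arc *crosses at* a fixed point $p$ if one of its points is attracted to $p$ and, on some iterate of the arc, $u$ changes sign at that point.

**Prescribing the length of a stay.** Let $Z_n(\beta)$ be the state after $n$ steps. Intervals $J_\delta$ and times $n_\delta$ *span* an arc $\Gamma$ if there are continuous maps $\varphi_\delta$ from $J_\delta$ onto its parameter interval such that

$$\sup_{\beta\in J_\delta}|Z_{n_\delta}(\beta)-\Gamma(\varphi_\delta(\beta))|\to0 .$$

By shrinking $J_\delta$, one then spans any subarc. By adding a fixed number of steps, one spans any iterate of the arc.

**Lemma 3.** *Suppose that $(J_\delta,n_\delta)$ span an arc that crosses at $p$, and let $m_\delta\to\infty$. Then there are subintervals that span a local unstable arc of $p$ at times $n_\delta+m_\delta$. Uniformly on them, $Z_{n_\delta+j}\to p$ whenever $j\to\infty$ and $m_\delta-j\to\infty$.*

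*Proof.* Center the chart (13) at $p$ and fix a small $\rho$. After iterating and shortening the arc, we may assume that it lies within distance $\rho/2$ of $p$ and that $u$ has a single zero on it. After shrinking $J_\delta$, the coordinate $u_0$ of $Z_{n_\delta}$ ranges over a fixed interval $[-\rho_0,\rho_0]$.

By the intermediate value theorem, we can choose nested subintervals on which $u_j$ ranges over exactly $[-\rho_j,\rho_j]$, where $\rho_{j+1}=\min(\rho,\rho_j/\vartheta)$. The variable $y$ moves by $O(\rho^2)$ in total, so the orbits stay in the chart.

On the last subinterval, with $m=m_\delta$,

$$|u_j|\le\rho\vartheta^{m-j},\qquad|s_j|\le\rho\vartheta^j,\qquad|y_j-y_0|=O(m\vartheta^m).$$

In particular $u_0\to0$. So the starting points tend to the zero of $u$ on the arc, and $y_0\to0$. Both claims follow. ∎

**Forgetting and relearning.** The next lemma supplies the crossings. It concerns $\beta=0$.

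**Lemma 4.** *There is $h_0>0$ such that, for all but countably many $h\in(0,h_0)$, the following holds for all $K$ in a nonempty open interval. There is a set $\mathcal P$ of on-states containing $p(1)$, and a set $\mathcal Z$ of off-states, such that the unstable curve of each point of either set crosses at a point of the other.*

*Proof.* The constants $C$ and $c_1$ below are absolute.

*Step 1: flipping the output weight.* At $(h,K,c)=(0,4,1)$, the triple-angle formulas give

$$F(1,\sin\phi,\cos\phi)=(1,\sin(-3\phi),\cos(-3\phi)).$$

So this circle is the curve (12) of $p(1)$. It passes through $(1,0,-1)$ at $\phi=\pi$.

The multiplier $-3$ is strictly dominant, so the curve depends analytically on $(h,K,c)$ near $(0,4,1)$. Parametrize its arc near $\phi=\pi$ by $x$, and write $P(x;h,K,c)$ for the value of $a+b$ on it. At the base parameters, $P=1-\sqrt{1-x^2}$. Hence $P$ is convex in $x$ for nearby parameters.

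When $h=0$, the quantity $R=K(x^2+b^2)-4$ satisfies $R'=(1+K^2x^2b^2)R$. Let $\Pi$ be the product of these factors along the orbit from $p(1)$ to the point $x=0$ of the arc. It is continuous in $K$ and greater than 1. At that point, $Kb^2-4=\Pi(K-4)$, that is,

$$b^2-1=(\Pi-1)(K-4)/K .$$

Since $a=1$ and $b$ is near $-1$, this shows that $\partial_KP(0;0,4,1)<0$.

The implicit function theorem now gives an analytic function $K(h,\omega)$ with $P(0;h,K,1)=-\omega$. We use this value of $K$, with $\omega>0$. For a suitable $c_1>0$,

$$|c-1|\le c_1\omega\quad\Longrightarrow\quad-2\omega\le P(0;h,K,c)\le-\omega/2 . \tag{14}$$

Define $\mathcal P=\{p(c):|c-1|\le c_1\omega\}$. From now on $h>0$ is small and fixed, and $\omega$ is small enough depending on $h$.

*Step 2: from on to off.* Fix a point of $\mathcal P$. By (14) and convexity, $P\ge-2\omega$ on one side of $x=0$. Keep the part of the arc on that side with $|x|\le\sqrt\omega$.

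As $\omega\to0$, this part shrinks to a point $(\bar a_0,0,-\bar a_0)$ with $\bar a_0=1+O(h)$. Its orbit is $(\bar a_n,0,-\bar a_n)$, where

$$\bar a_{n+1}=\bar a_n\big(1-h(1+\bar a_n^2)\big)$$

decreases to 0. So a fixed iterate maps the arc into the chart (13) at the origin. There, orbits with $u=0$ have $P\to0$. The other orbits leave close to the diagonal $a=b$, and we orient $u$ so that they leave with $P$ of the sign of $u$.

At the endpoint $x=0$, equation (11) shows that $P$ is negative and decreasing until the orbit leaves the chart. So $u<0$ there.

At the other endpoint, $K|b|$ is close to 4, so one step gives

$$P'\ge-2\omega(1+3h)+K|b|\,\omega>0 .$$

While $a>0$ and $P>0$, we have $a'>0$ and $b<P$. Hence $P'\ge(1+g-Kx^2)P\ge P$, because $Kx^2<g$ for small $\omega$. So $u>0$ at this endpoint.

By analyticity, $u$ changes sign at an isolated zero in between. The orbit $(a_n,x_n,b_n)$ of that zero tends to an off-state $z(x_\infty)$. It stays in the quadrant $a>0>b$, since it first follows the orbit above and then a local stable curve that is $C^1$-close to the antidiagonal. In that quadrant, $|b_n|$ decreases. As $P_n\to0$, equation (11) gives

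$$\sum_{n\ge0}\frac{Kx_n^2|b_n|}{\prod_{j\le n}(1+g_j)}=-P_0\le2\omega. \tag{15}$$

Exclude the values of $h$ for which $K(h,0)\bar a_n^2=1$ for some $n$. They are countable, because each left-hand side is analytic in $h$ and equals 4 at $h=0$.

Let $n$ be the first index with $K(h,0)\bar a_n^2<1$. Then $n\le C/h$, and for small $\omega$,

$$g_j\le3h\ \ (j\le n),\qquad|b_n|\ge1/3,\qquad0<1-Kb_n^2\le Ch .$$

By (15), $x_n^2\le C\omega$. All later factors $1-Kb_j^2$ lie in $(0,1)$, so $x_\infty^2\le Ch^2\omega$. Moreover $x_0\ne0$, no factor vanishes, and $\sum_jb_j^2<\infty$. So $x_\infty\ne0$.

We therefore set $\mathcal Z=\{z(c):0<c^2\le Ch^2\omega\}$.

*Step 3: from off to on.* The unstable curve of $z(0)$ is the diagonal $a=b=b(\phi)$. For $\phi\ge0$, the function $b(\phi)$ increases from 0 to 1 with positive derivative, since $b\mapsto b+hb(1-b^2)$ has positive derivative on $[0,1]$. For $z(c)\in\mathcal Z$, the unstable curve is $C^1$-close to this one on compact sets. So $Kb(\phi)^2$ first reaches 1, transversally, at some $\phi_*>0$.

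We have

$$x(\nu\phi)=(1-Kb(\phi)^2)\,x(\phi),\qquad x(\phi_*)=c\prod_{j\ge1}\big(1-Kb(\nu^{-j}\phi_*)^2\big)\ne0 .$$

Hence $x$ changes sign at $\nu\phi_*$.

The forward orbit of this point lies in the plane $x=0$, close to the diagonal. Near $p(1)$, that plane is the set $u=0$. So the orbit converges to an on-state $p(c')$. All the later factors $1-Kb^2$ are negative, so the sign change persists, and the curve crosses at $p(c')$.

Before this orbit enters the plane, $|x|\le|c|$ and $g\ge h/2$. So (11) gives $|N|\le2Kc^2/h$ on entry. In the plane, $a^2-b^2$ is multiplied by $1-g^2$ at each step. It follows that

$$|c'-1|\le Cc^2/h\le C^2h\,\omega .$$

If $h_0\le c_1/C^2$, then $p(c')\in\mathcal P$. Finally, $K(h,\omega)$ covers an open interval as $\omega$ varies. ∎

**The first crossing.** Write

$$e^{-\delta}/\sqrt{w_i}=\phi_\delta\,(1+h)^{-n_\delta},\qquad\phi_\delta\in[1,1+h],$$

so that $n_\delta/\delta\to T_i^\eta$. Choose a sequence $\delta\to\infty$ along which $\phi_\delta$ converges in every block. This choice does not depend on $K$.

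For every $\beta$, the origin has the dominant multiplier $1+h$, with eigenvector $(1,0,1)$. By (12), the curves $\beta\mapsto Z_{n_\delta}(\beta)$ converge, with their derivatives, to an analytic arc. Also, $(a,x,b)\to0$ at times $n_\delta-j$ with $j\to\infty$, uniformly in small $\beta$.

At $\beta=0$, the limiting orbit is $(b_n,0,b_n)_{n\in\mathbb Z}$, where $b_n$ increases from 0 to 1 and does not depend on $K$. The derivative $\xi_n=\partial_\beta x_n$ satisfies $\xi_{n+1}=(1-Kb_n^2)\xi_n-b_n^3$, with $\xi_{-\infty}=0$. Hence

$$\xi_n=-\Pi_n\sum_{j<n}\frac{b_j^3}{\Pi_{j+1}},\qquad\Pi_n=\prod_{j<n}(1-Kb_j^2).$$

The full sum over $j\in\mathbb Z$ is meromorphic in $K$ on the connected domain $|1-K|>1$, and it is positive for $K<0$. So its zeros are isolated. Choose $K$ in the interval of Lemma 4 so that neither this sum nor any factor $1-Kb_j^2$ vanishes. This fixes $\lambda_{r+i}$.

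With this choice, $\xi_n$ is unbounded. By (13), vectors tangent to $\{u=0\}$ remain bounded under iteration. So the limiting arc crosses at $p(1)$, transversally, at $\beta=0$.

**Conclusion.** From time $T_i^\eta$ on, the path $I$ prescribes alternating on and off periods for component $i$. We start with an on period, of length zero if necessary.

Apply Lemmas 3 and 4 alternately. Use $m_\delta=\lceil L\delta+\sqrt\delta\,\rceil$ for a period of finite length $L$, and $m_\delta=\lceil\delta^2\rceil$ for the last period. The passages between stays take a bounded number of steps. Every $\beta$ in the final interval therefore gives the prescribed limit in block $i$.

At the first crossing, $u$ vanishes at $\beta=0$ for every large $\delta$, and its derivative in $\beta$ is bounded away from zero. The bound on $u_0$ in Lemma 3 then gives $|\beta|=O(\vartheta^{m_\delta})$, where $m_\delta$ is the length of the first stay. This is $O(e^{-c\sqrt\delta})$ in general, and $O(e^{-c\delta})$ when the first period has positive length. Doing this in every block proves the theorem. ∎
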